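\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Counting Proof of the Optimal Sample Complexity\\ of Linear Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{hogsgaard2026} proved that $3456\ln(4/\delta)/\eps^2$ sampled agents suffice to estimate the principal's utility under all linear contracts at once, with error $\eps$ and confidence $1-\delta$. That proof combines McDiarmid's inequality, symmetrization, chaining and the construction of an $L_2$ cover. We give a self-contained proof of about one page that uses none of them. We round each agent's reward to $0$ or $1$ at random, and bound the failure probability by grouping terms in the expansion of an $s$-th power, where $s$ is the sample size. The only probabilistic inequality we quote is Chebyshev's, and the constant $3456$ drops to $12$.
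\end{abstract}

\section{Introduction}

A principal often has to fix the terms of a contract after seeing only a few of the agents who will work under it. Think of a firm that must choose one commission rate for its whole sales force, and has studied how a random handful of its salespeople respond to different rates. The firm would like the profit curve computed from this handful to be close to the true curve at every rate. How many salespeople must it study?

We work in the model of \citet{duetting2025}. There are $n$ actions and $m$ outcomes, and outcome $j$ is worth $r_j\in[0,1]$ to the principal. An agent has a type $\theta=(f,c)$: action $a$ costs him $c_a\ge 0$ and leads to outcome $j$ with probability $f_{a,j}$. The \emph{linear contract} $\alpha\in[0,1]$ pays him $\alpha r_j$ on outcome $j$. He responds with an action $a^\star(\theta,\alpha)$ that maximizes $\alpha\sum_j f_{a,j}r_j-c_a$, with ties resolved in the principal's favor.\footnote{Any remaining ties go to the smallest index, so that $a^\star$ is measurable in $\theta$. The usual normalizations $r_1=c_1=0$ play no role below.} The principal's reward and utility are
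\begin{equation}\label{eq:utility}
 r_p(\theta,\alpha)=\sum_{j=1}^m f_{a^\star(\theta,\alpha),j}\,r_j\in[0,1],
 \qquad
 u_p(\theta,\alpha)=(1-\alpha)\,r_p(\theta,\alpha).
\end{equation}
Types are drawn from an unknown distribution $\cD$, and $\rS=(\theta_1,\dots,\theta_s)\sim\cD^s$ is an i.i.d.\ sample. We write $u_p(\cD,\alpha)=\E_{\theta\sim\cD}[u_p(\theta,\alpha)]$ and $u_p(\rS,\alpha)=\frac1s\sum_{i=1}^s u_p(\theta_i,\alpha)$, and define $r_p(\cD,\alpha)$ and $r_p(\rS,\alpha)$ in the same way.

Our purpose is to give an elementary proof of the following theorem. With $3456$ in place of $12$, it is Theorem~1.1 of \citet{hogsgaard2026}.

\begin{theorem}[Main Result]\label{thm:main}
Fix any type distribution $\cD$, rewards $r\in[0,1]^m$, accuracy $\eps>0$ and $\delta\in(0,1)$. If $s\ge 12\ln(4/\delta)/\eps^2$, then with probability at least $1-\delta$ the sample $\rS\sim\cD^s$ satisfies
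\[
 |u_p(\cD,\alpha)-u_p(\rS,\alpha)|\le\eps\qquad\text{for all }\alpha\in[0,1].
\]
\end{theorem}

As in that paper, a guarantee for Empirical Utility Maximization (EUM) follows.

\begin{corollary}[Sample Complexity of EUM]\label{cor:eum}
In the same setting, let $s\ge108\ln(4/\delta)/\eps^2$. Algorithm~\ref{alg:eum} evaluates $u_p(\rS,\cdot)$ at most $\lfloor4/\eps\rfloor+2$ times, and with probability at least $1-\delta$ its output $\widehat\alpha$ satisfies
\[
 u_p(\cD,\widehat\alpha)\ge\sup_{\alpha\in[0,1]}u_p(\cD,\alpha)-\eps .
\]
\end{corollary}

Both sample sizes are optimal up to a constant factor, by the lower bound of \citet[Theorem~5.9]{duetting2025}.

\subsection{Related Work}

\citet{duetting2025} showed that a near-optimal linear contract can be learned from $O((\ln\min\{n,1/\eps\}+\ln(1/\delta))/\eps^2)$ samples. \citet{hogsgaard2026} removed the first term by exploiting the fact that the reward is non-decreasing in $\alpha$ \citep{duetting2021}. We take this starting point from his paper.

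Averages of random monotone functions have long been studied in statistics. For $\{0,1\}$-valued functions the average is an empirical distribution function, whose uniform deviation is bounded by the DKW inequality of \citet{dkw1956}. \citet{massart1990} found the sharp constant. \citet{reeve2024} gave a much shorter proof of the sharp inequality, and \citet{leboudec2026} a less technical one. For $[0,1]$-valued monotone functions, \citet{nguyen2024} proved an extension of the DKW inequality, and \citet{clerico2025} gave anytime-valid confidence bands.

\subsection{Comparison to Previous Work}

The proof of \citet{hogsgaard2026} passes from the deviation to its expectation by McDiarmid's inequality, then to a Rademacher complexity by symmetrization, and then to an entropy integral by a quoted chaining theorem. It bounds that integral by building a sample-dependent $L_1$ cover from two grids and converting it into an $L_2$ cover. None of these steps appears here.

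Theorem~\ref{thm:main} can also be deduced from Theorem~1 of \citet{nguyen2024}, which bounds the probability of a one-sided deviation $\eps$ of a monotone average by $e^{1-2s\eps^2}$. This gives a better constant than ours, but it leaves all of the probabilistic work inside the cited theorem. A reduction to the DKW inequality would have the same drawback. Our contribution is a proof that is short with this work included.

The core of our proof, Lemma~\ref{lem:count}, is a DKW inequality with a weaker constant, so its statement is not new. The closest argument that we know is that of \citet{reeve2024}, to which ours is indebted. In the notation of the lemma, Reeve shows that $(1+\lambda/p_\ell)^{N_\ell}$ is a reverse martingale, applies Doob's maximal inequality, and chooses $\lambda$ through a saddle-point lemma in order to reach the sharp constant. We make two simplifications. First, we read this quantity as the factor by which a set of words gains weight when a letter of weight $\lambda$ joins the alphabet. A single partition of a finite set then replaces both the martingale and the maximal inequality. Second, we take $\lambda$ equal to the deviation, so that $1-z\le e^{-z}$ handles all $\ell$ at once and nothing has to be optimized.

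The remaining devices are standard. Comparing two weightings of words is a known way to prove Chernoff's bound \citep{morin2017}, rounding against a uniform threshold is folklore, and our use of Chebyshev's inequality follows the ghost-sample lemma of \citet{vc1971}.

\section{Proof Overview and Formal Proofs}

We first sketch the argument, then derive Corollary~\ref{cor:eum} from Theorem~\ref{thm:main}, and finally prove the theorem.

By \eqref{eq:utility}, the error in the utility is $1-\alpha$ times the error in the reward, so it is enough to control rewards. Consider a finite increasing list of contracts. Give each sampled agent a uniformly random threshold, and record the first contract at which the reward from that agent reaches the threshold. This turns the sample into a word of $s$ i.i.d.\ letters. Since rewards are monotone, the fraction of letters that are at most $\ell$ is an unbiased estimate of the empirical reward of the $\ell$-th contract. So if the sample misjudges some contract by more than $\eps$, then at least half of the time one of these fractions is off its mean by $\eta=\eps/2$. This step looks at only one contract per sample, which is why Chebyshev's inequality suffices.

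It remains to show that a word rarely has too many small letters. Add to the alphabet a new smallest letter of weight $\eta$. The total weight of all words grows from $1$ to $(1+\eta)^s$. Words with too many small letters offer many places for the new letter, and their weight grows by a factor of at least $e^{\eta s}$. Their original weight was therefore at most $(1+\eta)^se^{-\eta s}\le e^{-s\eta^2/3}$, however long the list of contracts.

\subsection{Proof of Corollary~\ref{cor:eum}}

The algorithm is the grid search used by \citet{duetting2025} and \citet{hogsgaard2026}.

\begin{algorithm}[H]
\caption{EUM on a Grid}\label{alg:eum}
\begin{algorithmic}
\REQUIRE Accuracy $\eps$ and query access to $u_p(\rS,\cdot)$.
\STATE Let $G$ consist of $1$ and the integer multiples of $\eps/4$ in $[0,1]$.
\STATE \textbf{Return} a maximizer $\widehat\alpha$ of $u_p(\rS,\cdot)$ over $G$.
\end{algorithmic}
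\end{algorithm}

The following known fact \citep{duetting2021} is all that we use about the agent's behavior. Its short proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:mono}
For every type $\theta$, the function $\alpha\mapsto r_p(\theta,\alpha)$ is non-decreasing on $[0,1]$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:eum}]
The number of evaluations is $|G|\le\lfloor4/\eps\rfloor+2$. By Theorem~\ref{thm:main}, with probability at least $1-\delta$ the functions $u_p(\rS,\cdot)$ and $u_p(\cD,\cdot)$ differ by at most $\eps/3$ everywhere. Suppose this happens. Given $\alpha\in[0,1]$, pick $\alpha'\in G$ with $\alpha\le\alpha'\le\alpha+\eps/4$. Since $u_p(\rS,\widehat\alpha)\ge u_p(\rS,\alpha')$, and by Lemma~\ref{lem:mono},
\[
 u_p(\cD,\widehat\alpha)\ge u_p(\cD,\alpha')-\tfrac{2\eps}3
 \ge(1-\alpha')\,r_p(\cD,\alpha)-\tfrac{2\eps}3
 \ge u_p(\cD,\alpha)-\tfrac\eps4-\tfrac{2\eps}3
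 \ge u_p(\cD,\alpha)-\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We state the counting lemma, deduce the theorem from it, and then prove it.

\begin{lemma}\label{lem:count}
Let $X_1,\dots,X_s$ be i.i.d.\ with values in $\{1,\dots,K\}$. Put $p_\ell=\Pr[X_1\le\ell]$ and $N_\ell=|\{i:X_i\le\ell\}|$. For $0<\eta\le1/2$,
\[
 \Pr\bigl[\,|N_\ell/s-p_\ell|\ge\eta\text{ for some }\ell\in\{1,\dots,K\}\bigr]\le2e^{-s\eta^2/3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Utilities lie in $[0,1]$, so we may assume $\eps\le1$. Say that $\rS$ \emph{fails at} $\alpha$ if $|r_p(\rS,\alpha)-r_p(\cD,\alpha)|>\eps$. By \eqref{eq:utility}, it suffices to show that with probability at least $1-\delta$ the sample fails nowhere.

\emph{Finitely many contracts.} Fix contracts $\alpha_1<\dots<\alpha_{K-1}$, and let $F$ be the event that $\rS$ fails at one of them. Draw $V_1,\dots,V_s$ uniformly from $[0,1]$, independently of each other and of $\rS$. Let $X_i$ be the least $\ell$ with $V_i\le r_p(\theta_i,\alpha_\ell)$, and let $X_i=K$ if there is none. The $X_i$ are i.i.d., and by Lemma~\ref{lem:mono}, for $\ell<K$,
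\[
 X_i\le\ell\iff V_i\le r_p(\theta_i,\alpha_\ell).
\]
Hence $p_\ell=r_p(\cD,\alpha_\ell)$. Moreover, given $\rS$, the fraction $N_\ell/s$ is an average of $s$ independent indicators, with mean $r_p(\rS,\alpha_\ell)$ and variance at most $1/(4s)$.

Condition on any sample in $F$, and pick an $\alpha_\ell$ at which it fails. By Chebyshev's inequality, $N_\ell/s$ is within $\eps/2$ of $r_p(\rS,\alpha_\ell)$ with conditional probability at least $1-1/(s\eps^2)\ge1/2$. In that case $|N_\ell/s-p_\ell|\ge\eps/2$. Averaging over $\rS$ and applying Lemma~\ref{lem:count} with $\eta=\eps/2$ gives
\[
 \tfrac12\Pr[F]\le\Pr\bigl[\,|N_\ell/s-p_\ell|\ge\eps/2\text{ for some }\ell\,\bigr]\le2e^{-s\eps^2/12}\le\tfrac12\delta .
\]

\emph{All contracts.} Let $Q$ consist of the rationals in $[0,1]$ and the discontinuities of the monotone function $r_p(\cD,\cdot)$. This set is countable, and the bound $\Pr[F]\le\delta$ holds for each of its finite subsets. By continuity of probability, with probability at least $1-\delta$ the sample fails at no point of $Q$. It then fails at no $\alpha\notin Q$ either. Indeed, for rationals $0\le\beta<\alpha<\gamma\le1$, Lemma~\ref{lem:mono} gives
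\[
 r_p(\cD,\beta)-\eps\le r_p(\rS,\beta)\le r_p(\rS,\alpha)\le r_p(\rS,\gamma)\le r_p(\cD,\gamma)+\eps,
\]
and we let $\beta$ and $\gamma$ tend to $\alpha$, where $r_p(\cD,\cdot)$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Give each letter $\ell\in\{1,\dots,K\}$ the weight $\Pr[X_1=\ell]$, and add a letter $0$ of weight $\eta$. The weight of a word $x\in\{0,\dots,K\}^s$ is the product of the weights of its letters. Thus all words together weigh $(1+\eta)^s$, and a word $x$ without zeros weighs $\Pr[(X_1,\dots,X_s)=x]$.

Let $N_\ell(x)=|\{i:x_i\le\ell\}|$, zeros included. Call $x$ \emph{bad} if $N_\ell(x)\ge s(p_\ell+\eta)$ for some $\ell\in\{1,\dots,K\}$. The \emph{pattern} of a bad word consists of the largest such $\ell$, together with the word obtained by replacing every letter that is at most $\ell$ by a blank.

Fix the pattern of some bad word. Say it has index $\ell$ and $k$ blanks, so that $k\ge s(p_\ell+\eta)$, and let $W$ be the product of the weights of its remaining letters. Refilling the blanks with any letters from $\{0,\dots,\ell\}$ leaves $N_\ell,\dots,N_K$ unchanged, so it yields a bad word with the same pattern. The words with this pattern are therefore exactly these refillings. Together they weigh $W(p_\ell+\eta)^k$, while those without zeros weigh
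\[
 Wp_\ell^k=W(p_\ell+\eta)^k\Bigl(1-\frac{\eta}{p_\ell+\eta}\Bigr)^k\le W(p_\ell+\eta)^k\,e^{-\eta s},
\]
by $1-z\le e^{-z}$ and $k\ge s(p_\ell+\eta)$. Every bad word has exactly one pattern, so summing over patterns gives
\[
 \Pr\bigl[N_\ell/s-p_\ell\ge\eta\text{ for some }\ell\bigr]\le(1+\eta)^se^{-\eta s}\le e^{-s\eta^2/3}.
\]
The last step uses $\ln(1+\eta)\le\eta-\eta^2/2+\eta^3/3\le\eta-\eta^2/3$ for $\eta\le1/2$.

Finally, $N_\ell/s-p_\ell\le-\eta$ says that the fraction of letters above $\ell$ exceeds its mean by at least $\eta$. So the same bound, applied to the variables $K+1-X_i$, covers the downward deviations. Adding the two bounds proves the lemma.
\end{proof}

\appendix
\section{Appendix}\label{app}

We include the standard exchange argument for the monotonicity of the reward.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $\alpha<\alpha'$. Let $a$ and $a'$ be the actions chosen under these contracts, and put $R=r_p(\theta,\alpha)$ and $R'=r_p(\theta,\alpha')$. Each action is a best response to its own contract, so
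\[
 \alpha R-c_a\ge\alpha R'-c_{a'}\qquad\text{and}\qquad\alpha'R'-c_{a'}\ge\alpha'R-c_a .
\]
Adding these gives $(\alpha'-\alpha)(R'-R)\ge0$, and hence $R'\ge R$.
\end{proof}

\end{document}
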